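# A Faster Strongly Polynomial Algorithm for a Generalization of Fisher Equilibrium and Maximum Flow with Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a weighted sum of logarithms of node excesses in an uncapacitated network with gains and no arc costs. This weighted centering problem contains both the Eisenberg-Gale formulation of a linear Fisher market and the generalized maximum flow problem. For $n$ nodes, $m\ge n$ arcs and rational data, we give a deterministic strongly polynomial algorithm that finds an exact solution in $nm^{1+o(1)}$ arithmetic operations. When all supplies are nonnegative, $O(n\log n\,(m+n\log n))$ operations suffice. For linear Fisher markets this improves the strongly polynomial bounds of Orlin and Végh by a factor of $n$. For generalized maximum flow with arc capacities we obtain $m^{2+o(1)}$, which improves the bound of Olver and Végh by almost a factor of $n$.

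**Keywords:** Weighted centering, Fisher equilibrium, Generalized flow, Strongly polynomial algorithm, Scaling.

## 1 Introduction

Let $(V,E)$ be a directed graph with $n$ nodes, $m\ge n$ arcs and a gain $\gamma_{ij}>0$ on each arc. Our subject is the problem

$$
\begin{aligned}
\text{(EGN)}\quad \min\quad & -\sum_{i\in V} w_i\ln u_i\\
\text{s.t.}\quad & u_i+\sum_{j} x_{ij}-\sum_{k}\gamma_{ki}x_{ki}=b_i,\quad i\in V\\
& u\ge0,\ \ x\ge 0,
\end{aligned}
$$

where $w\ge0$, terms with $w_i=0$ are omitted, and the supplies $b_i$ may have either sign. EGN is an instance of the problem LPWC of Anstreicher [1], which combines linear programming with weighted centering. It includes the Fisher equilibrium problem that motivates [1]. When only one weight is positive, it is the generalized maximum flow problem. This network view of markets is developed in [18].

Ye [21] and Anstreicher [1] showed that the logarithmic terms add essentially nothing to the cost of approximate solution by interior-point methods. For a market with $p$ consumers and $O(p)$ goods, the method of [1], suitably initialized, reaches accuracy $\epsilon$ in $O(p^{3.75}\ln(\|w\|/\epsilon))$ operations. Much faster approximation algorithms are now available [2, 8], with bounds that depend on the accuracy and on the size of the data.

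For exact solution in a number of operations independent of the data, a gap has remained. Orlin [10] solves the linear transshipment problem in $O(n\log n\,(m+n\log n))$ operations. For Fisher markets, following the polynomial algorithm of [4], Orlin [11] obtained $O(n^4\log n)$ and Végh [19] obtained $O(n^4+n^2\log n\,(m+n\log n))$. For generalized maximum flow, the first strongly polynomial algorithm is due to Végh [20], and Olver and Végh [9] improved the bound to $O((m+n\log n)\,mn\log(n^2/m))$. We know of no better strongly polynomial bounds in the literature. We show that the transshipment bound of [10] holds for Fisher markets, and holds for all of EGN up to a factor $m^{o(1)}$.

**Theorem 1** *Assume that the data of EGN are rational, each given by its numerator and denominator. There is a deterministic algorithm that returns exact primal and dual optimal solutions, or reports that there is no optimal solution of finite value. The number of arithmetic operations and comparisons is*

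1. *$O(n\log n\,(m+n\log n))$ if $b\ge0$;*
2. *$nm^{1+o(1)}$ for arbitrary $b$.*

*All numbers computed have size polynomial in the size of the input.*

Like [9, 10, 11, 19], the algorithm uses Edmonds-Karp scaling [5] to identify arcs whose dual constraints are tight at the optimum. Two further ingredients give the improvement. The first is a scaling phase whose cost is governed by the number of nodes that trade significantly at the *unknown optimum*, although all prices may move during the phase. The second concerns nodes with $b_i<0$, which spend more as their prices rise. We find the scale at which they matter, approximate their prices there, and add a weighted centering term that makes their supplies positive.

Section 2 treats the dual problem. Section 3 handles positive supplies, and section 4 handles general supplies and proves Theorem 1. Section 5 gives the applications.

**Notation** The letters $m$ and $n$ follow the network convention, which reverses that of [1]. Products, quotients, maxima $\vee$ and minima $\wedge$ of vectors are componentwise, and $e$ is the vector of ones. We write $v(S)=\sum_{i\in S}v_i$ and $t^+=\max\{t,0\}$. For $f\in\Re^E$, the net outflow at $i$ is $\partial f_i=\sum_jf_{ij}-\sum_kf_{ki}$. Among parallel arcs we keep only one of largest gain. When the network is modified, $n\ge2$ and $m$ denote fixed upper bounds on its size.

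## 2 The dual problem

Up to signs and an additive constant, the dual of EGN in the sense of [1] is

$$
\text{(DEGN)}\quad \min\ F(y):=\sum_i(b_iy_i-w_i\ln y_i),\qquad y\in K:=\{y\ge0\mid y_i\ge\gamma_{ij}y_j,\ (i,j)\in E\}.
$$

We call $y$ a price vector, and call an arc *tight* if $y_i=\gamma_{ij}y_j$. The cone $K$ is closed under $\vee$ and $\wedge$. The optimality conditions for feasible $(x,u)$ and $y$ are

$$
u_iy_i=w_i,\qquad x_{ij}(y_i-\gamma_{ij}y_j)=0. \tag{1}
$$

They have a solution exactly when EGN has an optimal solution of finite value.

As in [13], we measure flow in money, $f_{ij}=y_ix_{ij}$. A *tight pair* $(y,f)$ consists of a positive $y\in K$ and a flow $f\ge0$ supported on tight arcs. Let

$$r_i(y):=b_iy_i-w_i$$

be the net sales of node $i$. For $y>0$, feasibility and (1) say that $(y,f)$ is a tight pair with $\partial f=r(y)$.

An instance is *regular* if $w>0$, the cone $K$ contains a positive vector, and $b^Ty>0$ for all nonzero $y\in K$. We assume regularity until the proof of Theorem 1. Then $F$ is strictly convex and coercive on $K$, so it has a unique minimizer $y^*>0$. Let $f^*$ be an optimal flow, and put

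$$r^*=r(y^*),\qquad P=\{i\mid b_i>0\},\qquad N=V\setminus P.$$

Every node $i$ is reachable from $P$. Otherwise, restricting a positive vector of $K$ to the nodes that reach $i$ would give a nonzero $y\in K$ with $b^Ty\le0$.

Let $g(j,i)$ be the largest product of gains on a path from $j$ to $i$, with $g(i,i)=1$ and $g(j,i)=0$ if there is no path. Given upper bounds $c_j\in(0,\infty]$, define

$$\operatorname{top}(c)_i=\min_j\ c_j/g(j,i).$$

When finite, this is the largest $y\in K$ with $y\le c$. Given any positive $\pi\in K$, it is computed by Dijkstra's algorithm with the multiplicative lengths $\pi_i/(\gamma_{ij}\pi_j)\ge1$. We call one run of that algorithm a *search*. It takes $O(m+n\log n)$ operations [6].

**Lemma 1** *Let $(y,f)$ be a tight pair, $z\in K$ and $\theta=z/y$. Then $\theta_i\ge\theta_j$ whenever $f_{ij}>0$. In particular, no flow leaves a set $S$ of the form $\{\theta\le t\}$ or $\{\theta<t\}$, and $\partial f(S)\le0$.*

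*Proof:* Divide $z_i\ge\gamma_{ij}z_j$ by $y_i=\gamma_{ij}y_j$. □

The next lemma is our version of the abundant-arc criteria of [9, 10, 11].

**Lemma 2** *Let $(y,f)$ be a tight pair. The arc $(i,j)$ is tight at $y^*$ if*

$$f_{ij}>\|\partial f-r(y)\|_1+\sum_{k\in N}|b_k|\,(y_k^*-y_k)^+. \tag{2}$$

*Proof:* Let $\theta=y^*/y$, and suppose that the arc is not tight at $y^*$. Then $\theta_i>\theta_j=:t$. Put $S=\{\theta\le t\}$ and $\bar S=V\setminus S$. By Lemma 1,

$$f_{ij}\le-\partial f(S)=\partial f(\bar S).$$

Applied to $(y^*,f^*)$, the same lemma shows that $\theta$ is nondecreasing along arcs used by $f^*$.

Suppose first that $t\le1$. Let $\sigma=1/\theta$ on $S$ and $\sigma=0$ on $\bar S$. Then $r_k(y)\ge\sigma_kr_k^*$ for $k\in S$, and so

$$\sum_{k\in S}r_k(y)\ge\sigma^T\partial f^*=\sum_{(k,l)\in E}f^*_{kl}(\sigma_k-\sigma_l)\ge0.$$

It follows that $f_{ij}\le\|\partial f-r(y)\|_1$, contradicting (2).

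If $t>1$, then $y<y^*$ on $\bar S$. Since $r^*(\bar S)\le0$,

$$\sum_{k\in\bar S}r_k(y)\le\sum_{k\in\bar S}b_k(y_k-y_k^*)\le\sum_{k\in N}|b_k|(y_k^*-y_k)^+,$$

which again contradicts (2). □

An arc $(i,j)$ that is tight at $y^*$ can be *contracted* by substituting $y_i=\gamma_{ij}y_j$. The merged node has supply $b_j+\gamma_{ij}b_i$ and weight $w_i+w_j$. Gains of arcs at $i$ are rescaled, and loops are deleted. The new instance is regular, and the remaining prices have the same optimal values. We only contract arcs that are also tight at a known positive $y\in K$, so a vector $\pi$ for searches is always available.

To choose a starting scale we use

$$\lambda_0:=\min\{\lambda\ge0\mid \text{some } y\in K \text{ has } |r_i(y)|\le\lambda \text{ for all } i\in P\}.$$

If such a $y$ exists, we may take the positive vector $\operatorname{top}(c)$, where $c=(w+\lambda e)/b$ on $P$ and $c=\infty$ on $N$. Thus $\lambda_0$ is the least $\lambda\ge 0$ with

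$$(w_j+\lambda)/b_j\ \ge\ g(j,i)\,(w_i-\lambda)/b_i,\qquad i,j\in P. \tag{3}$$

**Lemma 3** *The value $\lambda_0$ can be maintained through all contractions using $O(n)$ searches and $O(n^2\log^2n)$ other operations.*

*Proof:* Regard a contraction as destroying two nodes and creating one. For each initial node $v$, and for each new node when it is created, use two searches to record the current values $g_v(j,v)$ and $g_v(v,i)$ of $g(j,v)$ and $g(v,i)$. Associate with $v$ the problem of minimizing $\lambda$ over $(\lambda,\xi)\ge0$ subject to

$$g_v(j,v)\,\xi\le(w_j+\lambda)/b_j,\qquad \xi\ge g_v(v,i)\,(w_i-\lambda)/b_i$$

for the current nodes $i,j\in P$. When a node is destroyed, delete its inequalities from all these problems, but keep its own problem.

Eliminating $\xi$ gives (3) with $g_v(j,v)g_v(v,i)$ in place of $g(j,i)$. For surviving nodes $i,j$, contraction cannot decrease $g(j,i)$, and can increase it only by a path through the new node. Hence the current $g(j,i)$ is the largest recorded product, and $\lambda_0$ is the largest optimal value among the at most $2n$ problems.

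An intersection of $O(n)$ half-planes can be updated, and a linear function minimized over it, in $O(\log^2n)$ operations [12]. There are $O(n^2)$ updates and queries in total. □

## 3 Complexity results for positive supplies

In this section $b>0$. Put

$$M=\|r^*\|_\infty,\qquad \kappa(\Delta)=\sum_i\min\{1,|r_i^*|/\Delta\}.$$

Thus $\kappa(\Delta)$ counts, fractionally, the nodes whose optimal trade is visible at scale $\Delta$.

**Definition 1** *A $\Delta$-equilibrium is a tight pair $(y,f)$ in which every $f_{ij}$ is a multiple of $\Delta$, and every $d_i=\partial f_i$ lies between $0$ and $r_i(y)$ and within $\Delta$ of $r_i(y)$.*

**Lemma 4** *Let $(y,f)$ be a tight pair and $d=\partial f$. Then*

1. *$\|r(y)-r^*\|_1\le\|r(y)-d\|_1$;*
2. *if $(y,f)$ is a $\Delta$-equilibrium, then $\|d-r^*\|_1\le2\Delta\kappa(\Delta)$.*

*Proof:* Let $S=\{y>y^*\}$. Lemma 1, applied to both pairs, gives $d(S)\le0\le r^*(S)$. On $S$ we have $r_i(y)>r_i^*$, so

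$$\sum_S|r_i(y)-r_i^*|\le\sum_S(r_i(y)-d_i).$$

The set $\{y<y^*\}$ is symmetric, which proves part 1.

For part 2, let $\delta_i=\min\{\Delta,|r_i^*|\}$. We claim that $y_i\ge y_i^*$ implies $d_i\ge r_i^*-\delta_i$. Indeed, if $d_i<0$ then $d_i\ge r_i(y)\ge r_i^*$, and otherwise $d_i\ge\max\{0,r_i^*-\Delta\}$. Since $\sum_S(d_i-r_i^*)\le0$, it follows that $\sum_S|d_i-r_i^*|\le2\delta(S)$. Symmetrically, $y_i\le y_i^*$ implies $d_i\le r_i^*+\delta_i$, and the same bound holds on $\{y<y^*\}$. Where $y_i=y_i^*$ we have $|d_i-r_i^*|\le\delta_i$. □

We now describe a scaling phase. Let $h(d)=d+\Delta$ for $d\ge0$, and $h(d)=d$ for $d<0$. For a flow $f$ in multiples of $\Delta$, with $d=\partial f$, define floors and caps

$$\ell_i=\frac{w_i+h(d_i-\Delta)}{b_i},\qquad c_i=\frac{w_i+h(d_i)}{b_i}.$$

The condition on $d$ in Definition 1 is exactly $\ell\le y\le c$. The residual network has an additional arc $(j,i)$ of gain $1/\gamma_{ij}$ whenever $f_{ij}>0$. Its price cone $K_f$ consists of the $y\in K$ that are tight on the support of $f$. *Phase $\Delta$* repeats the following steps.

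1. By one search, replace $y$ with the largest element of $K_f$ satisfying $y\le c$.
2. Choose $j$ maximizing $t=\ell_j/y_j$. If $t\le1$, stop.
3. The search gives a tight residual path to $j$ from a node $i$ with $y_i=c_i$. Send $\Delta$ units along it. We call $i$ the *source* and $j$ the *target*.

In step 3 we have $i\ne j$, because $y_j<\ell_j<c_j$. The new floor of $i$ is its old cap, and the new cap of $j$ is its old floor. In particular, positive caps stay positive.

**Lemma 5** *Start phase $\Delta$ from a $2\Delta$-equilibrium or, if $\Delta\ge M$, from a tight pair with $f=0$. Then it returns a $\Delta$-equilibrium after at most $3\kappa(\Delta)+1$ searches.*

*Proof:* Initially $d>-w$, which is equivalent to $c>0$, and this persists. We show that no node is both a source and a target during the phase.

Consider one augmentation, and let $z$ be the least element of $K_f$ with $z\ge\ell$. The choice of $j$ gives $z\le ty$ and $z_j=\ell_j=ty_j$. Following the tight path backwards from $j$ shows that $z=ty$ along the whole path. Both $y$ and $z$ therefore remain in $K_f$ after the augmentation. The vector $y$ satisfies the new caps because $y_j<\ell_j$. The vector $z$ satisfies the new floors because $z_i=tc_i>c_i$. Consequently $y$ never decreases during the phase, and $z$ never increases.

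After serving as a source, a node $k$ has $y_k\ge\ell_k$, whereas a target must have $y_k<\ell_k$. After serving as a target it has $z_k\le c_k$, whereas a source must have $z_k>c_k$. So no node changes role.

Since $d>-w$, the phase terminates, and the number of augmentations is $\|d^{\rm new}-d^{\rm old}\|_1/(2\Delta)$. By Lemma 4, $\|d^{\rm new}-r^*\|_1\le2\Delta\kappa(\Delta)$. For a $2\Delta$-equilibrium the same lemma gives $\|d^{\rm old}-r^*\|_1\le4\Delta\kappa(\Delta)$. For $f=0$ and $\Delta\ge M$, this distance equals $\Delta\kappa(\Delta)$. In either case there are at most $3\kappa(\Delta)$ augmentations. □

Call an arc *large* in a $\Delta$-equilibrium if $f_{ij}>11n\Delta$. We stop scaling when there are enough large arcs to pay for the work done. Let $\Gamma$ be the least power of two with $\Gamma\ge13n^3$, and put

$$R=4\,\Gamma^{1+\lceil\log_2n\rceil},\qquad\text{so that }\ \log R=O(\log^2n).$$

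**Proposition 1** *Given $\Delta_0$ and $G$ with $0<M\le\Delta_0\le GM$, we can find a $\Delta$-equilibrium with $\Delta\ge4M/R$ whose large arcs cover some number $k\ge1$ of nodes, using $O(k\log(nG))$ searches.*

*Proof:* Start from $f=0$ and run phases $\Delta_0,\Delta_0/2,\ldots$. After each phase, count the number $k$ of nodes covered by large arcs. Stop if the number of searches so far is at most $Ck\log(nG)$, for a sufficiently large absolute constant $C$. We must show that this happens with $\Delta\ge4M/R$.

Let $\Delta_1$ be the first scale with $13n^2\Delta_1\le M$. For $a\ge1$ define

$$\Delta_a=\Delta_1/\Gamma^{a-1},\qquad \nu_a=|\{i\mid |r_i^*|\ge13n^2\Delta_a\}|.$$

Then $1\le\nu_1\le\nu_2\le\cdots\le n$. Let $s$ be the first index with $\nu_{s+1}\le2\nu_s$. We have $s\le1+\log_2n$ and $\Delta_1\ge M/\Gamma$, so $\Delta_s\ge4M/R$.

For $\Delta\ge\Delta_a$, each node not counted by $\nu_{a+1}$ contributes at most $1/n$ to $\kappa(\Delta)$. Hence $\kappa(\Delta)\le\nu_{a+1}+1$. By Lemma 5, the number of searches through phase $\Delta_s$ is

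$$O(\log(nG))\sum_{a=1}^s\nu_{a+1}=O(\nu_s\log(nG)).$$

After that phase, Lemma 4 gives $|d_i|\ge11n^2\Delta_s$ at every node counted by $\nu_s$. Such a node has fewer than $n$ arcs in each direction, so one of them is large. Thus $k\ge\nu_s$, and the stopping test succeeds by this phase. □

**Corollary 1** *For a regular instance with $b>0$ and a known positive vector in $K$, the prices $y^*$ can be found in $O(n\log n\,(m+n\log n))$ operations.*

*Proof:* If $\lambda_0=0$, then $y^*=w/b$. Otherwise the zero flow belongs to a $\lambda_0$-equilibrium, so Lemma 4 gives $M\le2n\lambda_0$. The definition of $\lambda_0$ gives $M\ge\lambda_0$. Apply Proposition 1 with $\Delta_0=2n\lambda_0$ and $G=2n$.

Since $\|\partial f-r(y)\|_1\le n\Delta$, Lemma 2 allows us to contract the large arcs. This removes at least $k/2$ nodes at a cost of $O(k\log n)$ searches. We then start again on the contracted instance. There are $O(n\log n)$ searches in total, and Lemma 3 supplies the values $\lambda_0$. □

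## 4 Complexity results for general supplies

Lemma 4 uses the fact that $r_i$ increases with $y_i$, which fails on $N$. To restore it we need approximate prices for the nodes in $N$. We obtain them from ordinary minimum-cost flows, using the following result [2, Theorem 1.1]. On a graph with $m$ arcs, integral demands and capacities bounded by $U$, and integral costs bounded by $C$, an exact minimum-cost flow can be found deterministically in $m^{1+o(1)}\log U\log C$ time.

Integral optimal node potentials cost one more such computation. In the residual graph, with capacities removed, send one unit from a new source to every node, and read the distances from the support of the flow.

The next lemma draws on the relation between gains and costs [16], on piecewise linear approximation [7], and on steps restricted to multiplicative boxes [3].

**Lemma 6** *Let $\Phi(y)=\sum_i(a_iy_i-v_i\ln y_i)$ with $v\ge0$. Let $Q=\{y\in K\mid \ell\le y\le\mu^0\}$, where $\ell\ge0$ and $\mu^0\in Q$ is positive. Assume that $|a_i\xi-v_i|\le\Lambda$ for $\ell_i\le\xi\le\mu_i^0$. For $0<\epsilon<1/2$, a positive $y\in Q$ with $\Phi(y)\le\min_Q\Phi+\epsilon\Lambda$ can be found in $m^{1+o(1)}L^{O(1)}$ operations, where $L=\log(n/\epsilon)$.*

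*Proof:* Scale $\Phi$ so that $\Lambda=1$. By convexity,

$$\Phi(\mu)-\Phi(y)\le n\qquad\text{for } y,\mu\in Q \text{ with } y\le\mu,\ \mu>0. \tag{4}$$

Let $\mu^{k+1}$ minimize $\Phi$ over $Q\cap[\mu^k/2,\mu^k]$ to within $\delta$. Let $\phi_k$ be the minimum of $\Phi$ over $\{y\in Q\mid y\le\mu^k\}$, attained at $y$. Both $y\vee\mu^{k+1}$ and $(y+\mu^k)/2$ lie in $Q\cap[\mu^k/2,\mu^k]$. Separability and convexity give

$$
\begin{aligned}
\phi_{k+1}&\le\Phi(y\wedge\mu^{k+1})=\phi_k+\Phi(\mu^{k+1})-\Phi(y\vee\mu^{k+1})\le\phi_k+\delta,\\
\Phi(\mu^{k+1})&\le\tfrac12(\phi_k+\Phi(\mu^k))+\delta.
\end{aligned}$$

By induction, $\Phi(\mu^k)-\phi_0\le2^{-k}n+(k+2)\delta$. It therefore suffices to solve $O(L)$ box problems, with $\delta$ a small multiple of $\epsilon/L$.

To solve the problem on $Q\cap[\mu/2,\mu]$, start at $z=\mu$ and take steps $z\mapsto z(e+d)$. The bounds on the variables become $d_i\in I_i$, where $0\in I_i\subset[-1/2,1]$. With $s_{ij}=1-\gamma_{ij}z_j/z_i\ge0$, the arc constraints become $d_j-d_i\le s_{ij}(1+d_j)$. Consider instead the difference constraints

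$$d_i\in I_i,\qquad d_j-d_i\le s_{ij}/2. \tag{5}$$

Every solution of (5) is a feasible step. If $d^*$ is the step to a minimizer on the box, then $d^*/4$ and $d^*/8$ satisfy (5).

The change in objective is $\Psi(d)=\sum_i\psi_i(d_i)$, where $\psi_i$ is convex, $\psi_i(0)=0$, and $|\psi_i'|\le2$ on $I_i$. Extend $\psi_i$ by its tangents outside $I_i$. Fix a small power of two $\eta$. For $\xi\ne0$, let $\bar\xi$ have the sign of $\xi$, with $|\bar\xi|$ the first of $\eta,2\eta,4\eta,\ldots$ that is at least $|\xi|$. Define $\hat\psi_i$ to vanish at $0$ and to have slope $\psi_i'(\bar\xi)$, rounded down to a multiple of $\eta$, at $\xi$.

This function is convex and has $O(\log(1/\eta))$ linear pieces on $[-1,1]$. Since $|\xi|\le|\bar\xi|\le2|\xi|$ for $|\xi|\ge\eta/2$, integration gives

$$\psi_i(\xi)\le\hat\psi_i(\xi)+\eta,\qquad \hat\psi_i(\xi/2)\le\tfrac12\psi_i(\xi)+O(\eta),\qquad|\xi|\le1.$$

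In particular, $\sum_i\hat\psi_i(d_i^*/8)\le\Psi(d^*)/8+O(n\eta)$.

Write the bounds in (5) as difference constraints with an extra variable $d_0=0$. All right-hand sides are nonnegative, and we round them down to multiples of $\eta$. Every solution $d$ of (5) is within $n\eta$, in each coordinate, of a solution of the rounded system. To see this, replace $d_j$ by $\min_i(d_i+\operatorname{dist}(i,j))$, with distances taken in the rounded system, and shift to restore $d_0=0$.

Taking as our step a minimizer of $\sum_i\hat\psi_i$ over the rounded system therefore multiplies the optimality gap by at most $7/8$ and adds $O(n^2\eta)$. By (4), $O(L)$ steps suffice when $\eta$ is a small multiple of $\delta/n^2$. After scaling by $1/\eta$, each step is the dual of a minimum-cost flow problem with $m+O(nL)$ arcs and $O(L)$-bit integer data. Each rounding takes $O(L)$ operations by bisection. □

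We next find the right scale. Assume that $N\ne\emptyset$, and let

$$\lambda_1=\max\{\lambda_0,\ \max_{i\in N}w_i\}>0.$$

For $\lambda>0$, divide $P$ into $H=\{j\in P\mid w_j\ge\lambda\}$ and $J=P\setminus H$. Let $q=\operatorname{top}(c)$, where $c=w/b$ on $H$ and $c=\infty$ elsewhere, and put

$$D=\{i\mid b_i<0,\ \ 8nR\,|b_i|\,q_i\ge\lambda\}.$$

The nodes of $D$ have demands that cannot be met cheaply from $H$. The following definition asks whether $J$ can meet them with a margin.

**Definition 2** *The number $\lambda$ is safe if*

$$\sum_Jb_jy_j\ge(1+1/R)\sum_D|b_i|y_i\quad\text{for all } y\in K,$$

*and critical if*

$$\sum_Jb_jy_j<(1+2/R)\sum_D|b_i|y_i\quad\text{for some } y\in K.$$

Every $\lambda$ has at least one of these properties.

**Lemma 7** *Given a safe $\Omega\ge\lambda_1$, in $m^{1+o(1)}$ operations we can find a safe $\lambda\ge\lambda_1$ such that either $\lambda=\lambda_1$ or some $\alpha\in[\lambda/2,\lambda]$ is critical.*

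*Proof:* We first show how to certify one of the two properties for a given $\lambda$. If $D=\emptyset$, then $\lambda$ is safe. Otherwise, discard the nodes not reachable from $J\cup D$. Any feasible prices on the remaining nodes extend to $K$ by using a large multiple of a positive vector of $K$ on the discarded ones. Use Lemma 6 to minimize

$$\sum_Jb_jy_j-(1+2/R)\sum_D|b_i|y_i$$

to within $1/(4R)$, over feasible prices with $|b_i|y_i\le1$ on $J\cup D$. The largest such vector is found by one search.

If the value obtained is negative, $\lambda$ is critical. Otherwise $\lambda$ is safe. Indeed, a vector violating safety can be scaled so that $\max_{J\cup D}|b_i|y_i=1$. It then has $\sum_D|b_i|y_i\ge1/2$, and hence objective value below $-1/(2R)$.

If $\lambda_1=\Omega$ or $\lambda_1$ is certified safe, return it. Otherwise maintain a critical $\alpha$ and a safe $\beta>\alpha$, starting with $\lambda_1$ and $\Omega$. Bisect on the sorted weights $w_j$ until none lies strictly between $\alpha$ and $\beta$. Now $H$, $J$ and $q$ are constant on $(\alpha,\beta]$. Bisect in the same way on the numbers $8nR|b_i|q_i$, after which $D$ is constant there too. Then $\lambda=\min\{\beta,2\alpha\}$ is safe. We have used $O(\log n)$ tests. □

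For this $\lambda$, put

$$\tau=\frac{\lambda}{8nR^2},\qquad\Lambda=11nR\lambda.$$

Let $w'$ be obtained from $w$ by adding $\tau$ on $N$. Write $F'$ for the resulting dual objective, $(y',f')$ for an optimal pair, and $r'=\partial f'=by'-w'$.

**Lemma 8** *We have $y^*\le y'$ and $R\tau/2\le\|r'\|_\infty\le\Lambda$.*

*Proof:* The first claim is the lattice argument of [15]. Separability gives

$$F(y^*\wedge y')+F'(y^*\vee y')\le F(y^*)+F'(y'),$$

and uniqueness of the minimizers implies $y^*\wedge y'=y^*$.

For the upper bound let $X=\sum_i(r_i')^+$. Since $r'(V)=0$, we have $\|r'\|_\infty\le X$. Choose $z\in K$ with $|r_j(z)|\le\lambda$ on $P$, and let $S=\{y'>z\}$. Outside $S$ we have $r_j'\le\lambda$. On $S\cap P$ we have $r_j'\ge-\lambda$, and on $N$ we have $r_i'\ge-|b_i|y_i'-2\lambda$. Lemma 1 gives $r'(S)\le0$, so

$$X\le2n\lambda+\sum_N|b_i|y_i'. \tag{6}$$

For $j\in H$ we have $y_j'\le(1+X/\lambda)w_j/b_j$, and therefore $y'\le(1+X/\lambda)q$. The definition of $D$ and the safety of $\lambda$ give, respectively,

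$$\sum_{N\setminus D}|b_i|y_i'\le\frac{\lambda+X}{8R},\qquad \sum_D|b_i|y_i'\le\frac R{R+1}\sum_Jb_jy_j'\le\frac R{R+1}(n\lambda+X).$$

Substituting in (6) yields $\big(\frac1{R+1}-\frac1{8R}\big)X\le4n\lambda$. The coefficient is at least $3/(8R)$, so $X\le\Lambda$.

For the lower bound, the definition of $\lambda_1$ gives $\|r'\|_\infty\ge\lambda_1$, which settles the case $\lambda=\lambda_1$. Otherwise let $H,J,q,D$ refer to the critical number $\alpha\ge\lambda/2$, and suppose that $\|r'\|_\infty<R\tau/2$. For $i\in D$,

$$|b_i|y_i'<R\tau/2\le\alpha/(8nR)\le|b_i|q_i.$$

Hence $y_i'<q_i$, and $|r_i'|\ge|b_i|y_i'+\tau\ge(1+2/R)|b_i|y_i'$.

Decompose $f'$ into cycles and paths from nodes with $r'_j>0$ to nodes with $r'_i<0$. A path starting at $j\in H$ has $y_j'>w_j/b_j$ and is tight, so its endpoint satisfies $y_i'>q_i$. All paths ending in $D$ must therefore start in $J$. For any $y\in K$, the ratio $\theta=y/y'$ is nonincreasing along these paths by Lemma 1. Thus

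$$\sum_Jb_jy_j\ge\sum_J\theta_j(r_j')^+\ge\sum_D\theta_i|r_i'|\ge(1+2/R)\sum_D|b_i|y_i,$$

contradicting the criticality of $\alpha$. □

**Proposition 2** *Suppose that $N\ne\emptyset$, and that $\lambda_0$, a safe $\Omega\ge\lambda_1$ and a positive vector in $K$ are known. We can find a positive $y\in K$ and a set of arcs, tight at both $y$ and $y^*$, that cover some number $k\ge1$ of nodes. This takes $O(k\log^2n)$ searches and $m^{1+o(1)}$ other operations.*

*Proof:* Find $\lambda$ by Lemma 7, and put $T=4\Lambda$. By Lemma 8, the set

$$Q=\{y\in K\mid |b_iy_i-w_i'|\le\Lambda,\ i\in V\}$$

contains $y'$. It is bounded because every node is reachable from $P$, and one search finds its largest element. Apply Lemma 6 to obtain $\hat y\in Q$ with $F'(\hat y)-F'(y')\le\tau(\tau/T)^2/32$. Here $L=O(\log^2n)$. Optimality of $y'$ gives

$$F'(\hat y)-F'(y')\ge\tau\sum_{i\in N}\omega(\hat y_i/y_i'),\qquad\omega(t)=t-1-\ln t.$$

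Since $\omega$ is convex with minimum at $1$, and $\omega(1+\xi)\ge\xi^2/4$ for $|\xi|<1$, we obtain

$$T\,|y_i'/\hat y_i-1|\le\tau,\qquad i\in N. \tag{7}$$

Now add the centering term $T\sum_{i\in N}\omega(y_i/\hat y_i)$ to $F$. The result is an auxiliary instance on the same network. Its data are unchanged on $P$, while on $N$

$$\tilde b_i=b_i+T/\hat y_i,\qquad\tilde w_i=w_i+T,\qquad\tilde r_i(y)=r_i(y)+T(y_i/\hat y_i-1).$$

For $i\in N$ we have $|b_i|\hat y_i\le2|b_i|y_i'\le T/2$, and hence

$$\tilde b_i\ge T/(2\hat y_i)\ge|b_i|. \tag{8}$$

In particular $\tilde b>0$, so section 3 applies to the auxiliary instance. Let $\tilde r^*$ be its optimal net sales.

By (7), $\|\tilde r(y')-r'\|_1\le2n\tau$. Part 1 of Lemma 4, applied to $(y',f')$, gives

$$\|\tilde r(y')-\tilde r^*\|_1\le2n\tau. \tag{9}$$

Thus $\|\tilde r^*-r'\|_1\le4n\tau$. Since $R\ge16n$, Lemma 8 implies

$$R\tau/4\le\|\tilde r^*\|_\infty\le2\Lambda.$$

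Apply Proposition 1 with $\Delta_0=2\Lambda$ and $G=8\Lambda/(R\tau)$. In $O(k\log^2n)$ searches it returns a $\Delta$-equilibrium $(y,f)$ of the auxiliary instance, with $\Delta\ge\tau$, whose large arcs cover $k$ nodes.

It remains to verify (2) for the original instance. We have $\|\tilde r(y)-\partial f\|_1\le n\Delta$, so Lemma 4 and (9) give

$$\sum_i\tilde b_i|y_i-y_i'|=\|\tilde r(y)-\tilde r(y')\|_1\le3n\Delta.$$

Using (7) and (8),

$$\|\partial f-r(y)\|_1\le n\Delta+\sum_N\frac T{\hat y_i}|y_i-y_i'|+n\tau\le8n\Delta.$$

Using $y^*\le y'$ and (8),

$$\sum_N|b_i|(y_i^*-y_i)^+\le\sum_N\tilde b_i|y_i'-y_i|\le3n\Delta.$$

Every large arc has flow above $11n\Delta$, and so is tight at $y^*$ by Lemma 2. □

*Proof of Theorem 1:* We reduce to a regular instance, contract until its solution is known, and then recover a solution of the original problem.

*Cycles of gain above one.* Apply the Bellman-Ford algorithm to each strongly connected component to find the set $U$ of nodes reachable from such cycles. Every $y\in K$ vanishes on $U$, so (1) has no solution if $w(U)>0$. Otherwise the demands in $U$ can be met by generating flow on these cycles and distributing it along trees, and we delete $U$. A further Bellman-Ford computation gives a positive $\pi\in K$. This takes $O(mn)$ operations.

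*Perturbation.* Replace $(b,w)$ by $(b+\varepsilon e,w+\varepsilon e)$. If the original problem is feasible, then $b^Ty\ge0$ on $K$, and the perturbed instance is regular. By canceling undirected cycles, an optimal money flow can be chosen with support in a forest.

Given a forest, choose in each tree $C$ numbers $\rho_i>0$ that make its arcs tight and equal $1$ at one node. For $S\subset C$ put

$$B_S=\sum_S\rho_i(b_i+\varepsilon),\qquad W_S=\sum_S(w_i+\varepsilon).$$

The prices and flows determined by the forest are

$$y_i=\rho_i\frac{W_C}{B_C},\qquad f_{ij}=\frac{B_SW_C-W_SB_C}{B_C}, \tag{10}$$

where $S$ is the side of the tree arc $(i,j)$ containing $i$. They are optimal exactly when all $B_C>0$, $f\ge0$ and $y\in K$. These are sign conditions on polynomials in $\varepsilon$ of degree at most two.

Let $Z$ be $2n$ times the product of the absolute values of all nonzero numerators and all denominators in the input. After multiplication by a fixed power of $Z$, these polynomials have integer coefficients of magnitude $Z^{O(1)}$. Hence, for a suitable absolute constant $c$, none that is not identically zero has a root in $(0,\varepsilon_0]$, where $\varepsilon_0=Z^{-c}$. A forest that is optimal at $\varepsilon_0$ is therefore optimal throughout this interval. Also, by (10), optimal prices at $\varepsilon_0$ are below $Y=Z^{c'}$ for an absolute constant $c'$. We solve the instance with $\varepsilon=\varepsilon_0$.

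*Contraction.* If $b\ge0$, Corollary 1 finds the optimal prices. Otherwise add a node $0$ with $b_0=w_0=\Omega$ and an arc of gain $1/Y$ to every other node. Choose $\Omega=RZ^{O(1)}$ larger than the sum of the other weights, and larger than $8nRY|b_i|$ for every supply $b_i$ that can arise by contracting the other nodes. This is possible because such supplies have the form $B_C$.

The extended instance is regular, since $y_i\le Yy_0$ on its cone. If the original problem is feasible, the optimum of the extended instance is the perturbed optimum together with $y_0=1$, and no new arc is tight. So if a new arc is ever selected for contraction, we report that there is no solution.

Until then, $\lambda_1\le\max_iw_i=\Omega$, as is seen by taking $y=0$ in the definition of $\lambda_0$. At $\lambda=\Omega$ we have $0\in H$ and $q\le Ye$, so $D=\emptyset$ and $\Omega$ is safe. We may therefore apply Proposition 2 and contract while $N\ne\emptyset$, and finish with Corollary 1. Each application removes at least $k/2$ nodes. Including Lemma 3, the total cost is $O(n\log^2n)$ searches and $nm^{1+o(1)}$ other operations. If node $0$ is never contracted, then $r_0^*=0$, its arcs carry no flow, and we delete it.

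*Recovery.* Undo the substitutions to obtain all prices. Find an optimal money flow by one ordinary maximum flow computation on the tight arcs, in $O(mn\log n)$ operations [14]. Cancel cycles in $O(mn)$ operations to obtain a forest. By (10), the vectors $y(\varepsilon)$, $x(\varepsilon)$ and $u(\varepsilon)$ are rational functions of bounded degree, whose coefficients are sums over subtrees. If their limits at $0$ are finite, they are feasible and satisfy (1), and we return them.

Otherwise we report that there is no solution. To justify this, suppose that (1) has a solution with prices $y^0$. Then $u(\varepsilon)$ is bounded, because $\pi^Tu\le\pi^T(b+\varepsilon e)$. So is $x(\varepsilon)$, because the columns of a forest are independent. Comparing $y(\varepsilon)$ with $y^0+\varepsilon\pi$ in the perturbed objective, and using $F(y(\varepsilon))\ge F(y^0)$, gives

$$\sum_i\big(y_i(\varepsilon)-\ln y_i(\varepsilon)\big)=O(\ln(1/\varepsilon)).$$

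A rational function with at most logarithmic growth is bounded, so all the limits are finite.

*Size of the numbers.* Contracted gains are products of $O(n)$ original gains and their inverses. Contracted supplies and weights have the forms $B_C$ and $W_C$. Every application of Proposition 1 or 2 starts afresh from these data, and earlier prices serve only to guide the searches. The scales $\lambda,\tau,\Delta$ consequently have polynomial size. An iterate in Lemma 6 is its initial vector times $O(L^2)$ factors of $O(L)$ bits. A price in a scaling phase is a cap divided by the gain of a path, and a flow is a multiple of $\Delta$ with a coefficient of $O(\log^2n)$ bits. Thus all numbers have polynomial size. □

The factor $m^{o(1)}$ is polylogarithmic apart from the calls to [2]. With the randomized near-linear flow algorithm of [22, Theorem 2.1] in its place, part 2 of Theorem 1 becomes an expected bound of $mn\log^{O(1)}n$.

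## 5 The Fisher equilibrium problem and generalized flows

Consider a Fisher market in which consumer $i$ has budget $w_i>0$ and utility $u_{ij}\ge0$ per unit of good $j$. Assume that every consumer values some good and that every good is valued by some consumer. Give each good a node with supply $1$ and weight $0$, and each consumer a node with supply $0$ and weight $w_i$. Whenever $u_{ij}>0$, add an arc of gain $u_{ij}$ from $j$ to $i$.

EGN is then the Eisenberg-Gale program, and the optimal $y_j$ are the equilibrium prices. They are positive, so (1) implies that every good is fully allocated. Part 1 of Theorem 1 gives the following.

**Corollary 2** *An exact equilibrium of a linear Fisher market with rational data, $n$ consumers and goods, and $m$ positive utilities can be found by a deterministic strongly polynomial algorithm in $O(n\log n\,(m+n\log n))$ operations.*

In the setting of [1], with $p$ consumers and $O(p)$ goods, this is $O(p^3\log p)$ operations for the exact equilibrium.

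In the Arrow-Debreu Nash bargaining problem [17, 18], consumer $i$ also has a disagreement utility $a_i$, and the objective is $\sum_iw_i\ln(\sum_ju_{ij}x_{ij}-a_i)$. This uses the same network with supply $-a_i$ at consumer $i$. For rational data, part 2 of Theorem 1 solves it exactly in $nm^{1+o(1)}$ operations.

Finally, the generalized maximum flow problem maximizes the excess $u_t$ at a sink $t$ under the constraints of EGN. Put $w_t=1$, set the other weights to zero, and add $1$ to $b_t$. The original problem has an optimal solution exactly when this instance has one with $u_t\ge1$, and subtracting $1$ recovers it.

Capacities are removed by the usual transformation. Replace an arc $(i,j)$ of capacity $a$ by a new node of supply $a$, with an arc of gain $1$ to $i$ and an arc of gain $\gamma_{ij}$ to $j$, and subtract $a$ from $b_i$. The resulting network has $O(m)$ nodes and arcs.

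**Corollary 3** *For rational data, generalized maximum flow can be solved exactly by a deterministic strongly polynomial algorithm in $nm^{1+o(1)}$ operations on uncapacitated networks with node supplies and demands, and in $m^{2+o(1)}$ operations on networks with arc capacities.*

The arguments depend on the dual feasible region being a cone and on the logarithmic terms belonging to nodes. They do not cover instances of LPWC with linear costs or logarithmic terms on the arcs.

## References

[1] K.M. Anstreicher, Interior-point algorithms for a generalization of linear programming and weighted centering. University of Iowa, 2011; published in *Optim. Methods Softw.* 27 (2012).

[2] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS* (2023); arXiv:2309.16629.

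[3] M.B. Cohen, A. Mądry, D. Tsipras and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proc. FOCS* (2017).

[4] N.R. Devanur, C.H. Papadimitriou, A. Saberi and V.V. Vazirani, Market equilibrium via a primal-dual algorithm for a convex program. *J. ACM* 55 (2008), Article 22.

[5] J. Edmonds and R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM* 19 (1972), 248-264.

[6] M.L. Fredman and R.E. Tarjan, Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34 (1987), 596-615.

[7] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization. *J. ACM* 37 (1990), 843-862.

[8] S. Jiang, L. Li, A. Sidford and C. Zhang, Two-sparse finite-sum optimization. arXiv:2612.06765, 2026.

[9] N. Olver and L.A. Végh, A simpler and faster strongly polynomial algorithm for generalized flow maximization. *J. ACM* 67 (2020), Article 10.

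[10] J.B. Orlin, A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.* 41 (1993), 338-350.

[11] J.B. Orlin, Improved algorithms for computing Fisher's market clearing prices. *Proc. STOC* (2010), 291-300.

[12] M.H. Overmars and J. van Leeuwen, Maintenance of configurations in the plane. *J. Comput. System Sci.* 23 (1981), 166-204.

[13] V.I. Shmyrev, An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *J. Appl. Ind. Math.* 3 (2009), 505-518.

[14] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees. *J. Comput. System Sci.* 26 (1983), 362-391.

[15] D.M. Topkis, Minimizing a submodular function on a lattice. *Oper. Res.* 26 (1978), 305-321.

[16] K. Truemper, On max flows with gains and pure min-cost flows. *SIAM J. Appl. Math.* 32 (1977), 450-456.

[17] V.V. Vazirani, The notion of a rational convex program, and an algorithm for the Arrow-Debreu Nash bargaining game. *J. ACM* 59 (2012), Article 7.

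[18] L.A. Végh, Concave generalized flows with applications to market equilibria. *Math. Oper. Res.* 39 (2014), 573-596.

[19] L.A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* 45 (2016), 1729-1761.

[20] L.A. Végh, A strongly polynomial algorithm for generalized flow maximization. *Math. Oper. Res.* 42 (2017), 179-211.

[21] Y. Ye, A path to the Arrow-Debreu competitive market equilibrium. *Math. Prog.* 111 (2008), 315-348.

[22] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.
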